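\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\opt}{\mathrm{opt}}
\allowdisplaybreaks

\begin{document}

\title{Real-Time Energy Storage Management with Energy Targets: Tight Bounds on the Gap to the Non-Causal Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what a real-time controller must be told about the future to operate a battery nearly as well as a planner who has the same battery and knows all inputs. Energy can be bought and sold, storage is lossy, and wear is charged in each slot. The load, the renewable generation and the bounded prices are arbitrary sequences. The battery holds the energy of $N$ slots at full rate. We give an algorithm whose only side information is a sequence of targets for the battery level. If some optimal schedule stays within a fraction $\delta\ge1/N$ of the capacity from the targets, the normalized cost per slot exceeds the optimum by $O(\delta\log(1/\delta)/\log\log(1/\delta))$ as $\delta\to0$. The algorithm does not need to know $\delta$. We prove that no causal controller has a better worst-case order, already for a wear-free battery that trades at a fixed selling-to-buying price ratio over at least $3N$ slots. On that system, the usual shifted-queue Lyapunov rule can lose order $\sqrt\delta$, and exact shadow prices without targets leave a constant gap. The best possible forecast of $\beta$ bits per $N$ slots, $1\le\beta\le N/96$, leaves a gap of order exactly $1/\beta$ there, so energy targets are nearly the most efficient forecast. Given periodic exact targets for both charging and discharging, the upper bound extends to the time-averaged wear cost of Li and Dong.
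\end{abstract}
\begin{IEEEkeywords}
Energy storage, energy selling, real-time control, energy targets, value of forecasts, minimax bounds
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A battery lowers an electricity bill by moving energy from cheap hours to expensive ones. Two time scales are involved. Filling or emptying the battery takes hours, while the decisions to buy, store or sell are made every few minutes. The slow shape of a good schedule can often be anticipated. The prices, loads and renewable output of individual slots are much harder to predict.

Li and Dong \cite{LiDong} designed a real-time controller for a home that can buy and sell energy, with no statistical assumption on the inputs. They compare it with a policy that optimizes one frame of $T$ slots at a time. If the battery holds the energy of $N$ slots at full rate, their bound is of order $T/N$. It is therefore informative when $T\ll N$, that is, when the benchmark cannot plan a full cycle of the battery. The owner would rather compare with the optimum over the whole horizon. In the worst case, no causal controller approaches this optimum without some knowledge of the future.

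The design in \cite{LiDong} has one input through which such knowledge could enter. It is the number $\Delta_a$, the desired change of stored energy over a period. There it is chosen without a forecast, and the simulations favor $\Delta_a=0$. We ask what this input is worth when it is chosen well. Is one energy target per period enough to approach the full optimum? How must the controller use it? Would a price, or any other message of the same length, serve better? This paper answers the three questions up to constant factors.

\subsection{Related Works}
Lyapunov optimization was applied to storage in \cite{Urgaonkar}. The comparison with $T$-slot look-ahead on arbitrary inputs is due to Neely \cite{NeelyUniversal}, who notes that this benchmark can be worse than unlimited look-ahead. The time-varying queue shift that carries $\Delta_a$ appears in \cite{LiDongJSAC,LiDong}. For networks, Liang and Modiano \cite{LiangModiano} approach the full optimum when its backlog is small, and show that some such restriction is needed. Competitive algorithms for storage have ratios that depend on the price range \cite{Chau,Yang}. Recent regret bounds assume independent prices of known distribution \cite{STARS}, or compare with a fixed class of policies \cite{AsgariNeely}.

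Algorithms with predictions are commonly given a suggested state or action in each slot. Their guarantees involve the cost of following the suggestions, or errors summed over all slots \cite{Antoniadis,Lechowicz}. A coarse energy target can be a poor suggestion in this sense: a schedule may trade profitably at full rate in every slot and still stay close to a constant target. Closest to our setting is budget allocation along a given spending plan \cite{Balseiro,Stradi}. There the regret is of square-root order in the horizon, for independent requests or against benchmarks that follow the plan round by round. Le roux Tardif \cite{LeRoux} bounds the value of a storage forecast by a square root of its information content. We determine instead how much of the optimum remains out of reach, in the spirit of advice complexity \cite{Emek}. The comparison of price and quantity instructions goes back to Weitzman \cite{Weitzman}. To our knowledge, the worst-case gap under energy targets has not been determined before.

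Several of our tools are known. The structure of optimal shadow prices for storage is described in \cite{Cruise}. Exponential queue weights \cite{NeelyFast} and learned price offsets \cite{ChenLing} have been used for stochastic networks. Multiplicative step sizes are the basis of adaptive delta modulation \cite{Jayant}, and the search for a moving value by comparisons is studied in \cite{Leme}. Our search has an additional constraint. Each comparison moves energy, so its upward and downward outcomes must stay balanced.

\subsection{Contributions}
For $x\ge0$ define
\begin{equation}\label{eq:ell}
\ell(x)\triangleq\min\{K\in\mathbb{N}:\ K\ge2,\ K^K>x\},
\end{equation}
so that $\ell(x)\sim\log x/\log\log x$ as $x\to\infty$. Table~\ref{tab:results} lists the worst-case gaps that we determine. The upper bounds hold for every system in Section~\ref{sec:model}. The lower bounds hold for a wear-free trading battery with any fixed efficiencies and any fixed selling-to-buying price ratio in $(0,1)$, over at least $3N$ slots.

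\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\centering
\caption{Normalized worst-case gap per slot to the non-causal optimum ($1/N\le\delta\le1$, $0\le\pi\le1$, $1\le\beta\le N/96$)}\label{tab:results}
\begin{tabular}{l|l}
\hline\hline
Side information & Gap\\ \hline
None, or exact shadow prices alone & $\Theta(1)$\\
Energy targets of accuracy $\delta$ & $\Theta(\delta\,\ell(1/\delta))$\\
The same, and shadow prices of accuracy $\pi$ & $\Theta(\delta\,\ell(\pi/\delta))$\\
Best message of $\beta$ bits per $N$ slots & $\Theta(1/\beta)$\\
\hline\hline
\end{tabular}
\end{table}

Our main algorithm needs no promise about the targets. Its guarantee holds for all inputs and all admissible targets, and depends on the average distance of the targets from any nearly optimal schedule. In particular, the correct $\Delta_a$ for each frame of $T$ slots gives a gap of order $(T/N)\ell(N/T)$. Up to the unavoidable factor $\ell$, this is the order of the bound in \cite{LiDong}, now measured against the full optimum. A new algorithm is needed for this: with the same targets, the shifted-queue rule loses at least order $\sqrt{T/N}$ under every fixed tuning.

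\subsection{Organization and Notations}
Section~\ref{sec:model} gives the model, and Section~\ref{sec:problem} reduces it to a scalar problem. Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:perf} states the upper and lower bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\emph{Notations}: We write $[x]^+=\max\{x,0\}$. For a sequence $f$ on an interval of slots, $\TV(f)$ is the sum of $|f_t-f_{t-1}|$ over consecutive slots of the interval. The symbols $\kappa_0,\kappa_1$ denote positive absolute constants.

\section{System Model}\label{sec:model}
We use the system of \cite{LiDong} over slots $t=0,\ldots,n-1$.

\subsubsection{Inputs}
At the start of slot $t$ the controller observes the load $W_t\ge0$, the renewable energy $S_t\ge0$, and the selling and buying prices $0\le P_{s,t}\le P_{b,t}\le P_b^{\max}$. Nothing else is assumed about these sequences. The amount $S_{w,t}=\min\{W_t,S_t\}$ serves the load directly.

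\subsubsection{Energy flows}
The controller buys $E_t$ and stores a part $Q_t\le E_t$ of it. It stores $S_{c,t}$ and sells $S_{s,t}$ of the renewable energy. It discharges $F_{d,t}$ to the load and $F_{s,t}$ to the grid. These amounts are nonnegative and satisfy
\begin{align*}
&S_{c,t}+S_{s,t}\le S_t-S_{w,t},\qquad F_{s,t}+S_{s,t}\le U_{\max},\\
&S_{c,t}+Q_t\le R_{\max},\qquad F_{d,t}+F_{s,t}\le D_{\max},\\
&(S_{c,t}+Q_t)(F_{d,t}+F_{s,t})=0,\qquad E_tF_{s,t}=0,\\
&W_t=E_t-Q_t+S_{w,t}+F_{d,t},
\end{align*}
where $U_{\max},R_{\max},D_{\max}>0$.

\subsubsection{Battery}
With efficiencies $\eta_c,\eta_d\in(0,1]$, the battery level changes by
\[
u_t=\eta_c(S_{c,t}+Q_t)-(F_{d,t}+F_{s,t})/\eta_d .
\]
We measure the level from its allowed minimum, so $B_{t+1}=B_t+u_t$ must lie in $[0,B]$, and $B_0$ is given. Let $\Gamma=\max\{\eta_cR_{\max},D_{\max}/\eta_d\}$. We assume that $N=B/\Gamma\ge3$ and $M=n/N$ are integers. \emph{Window} $w$ consists of slots $wN,\ldots,(w+1)N-1$.

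\subsubsection{Cost}
The cost of slot $t$ is
\begin{align}\label{eq:cost}
&E_tP_{b,t}-(F_{s,t}+S_{s,t})P_{s,t}\nonumber\\
&\quad+C_{\rm rc}1_{\{u_t>0\}}+C_{\rm dc}1_{\{u_t<0\}}+C(|u_t|).
\end{align}
Here $C_{\rm rc},C_{\rm dc}\ge0$ are entry costs. The usage cost $C$ is convex and nondecreasing, with $C(0)=0$ and $C'(\Gamma)<\infty$. In \cite{LiDong}, $C$ is applied to the time average of $|u_t|$ instead. The two forms agree for linear $C$, and the averaged form is treated in Proposition~\ref{prop:avg}. Our price scale is
\[
\Lambda\triangleq\frac{P_b^{\max}}{\eta_c}+C'(\Gamma)+\frac{\max\{C_{\rm rc},C_{\rm dc}\}}{\Gamma_0}>0,
\]
where $\Gamma_0=\min\{\eta_cR_{\max},D_{\max}/\eta_d,U_{\max}/\eta_d\}$.

\section{Problem Formulation}\label{sec:problem}
Let $\Uc_t$ be the set of level changes allowed by the flow constraints in slot $t$. Let $c_t(u)$ be the least cost \eqref{eq:cost} of achieving $u\in\Uc_t$, minus the least cost for $u=0$. A \emph{schedule} is a sequence $y_0=B_0,y_1,\ldots,y_n$ in $[0,B]$ with increments $v_t=y_{t+1}-y_t\in\Uc_t$. The non-causal optimum is
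\[
\textbf{P:}\quad J^{\opt}=\min_{\text{schedules }y}J(y),\qquad J(y)\triangleq\sum_{t=0}^{n-1}c_t(v_t).
\]
A controller that produces the levels $(B_t)$ has
\[
\gap\triangleq\big(J((B_t))-J^{\opt}\big)/n .
\]

A sequence of \emph{targets} $(A_t)$ is \emph{admissible} if
\[
A_0=B_0,\qquad A_t\in[0,B],\qquad |A_{t+1}-A_t|\le\Gamma .
\]
The controller learns $A_{t+1}$ by the end of slot $t$. If a change $\Delta_a$ is announced for each frame of $T$ slots, the targets are obtained by linear interpolation, as in \cite{LiDong}.

\subsection{Summary of the Approach}
The controller acts through a single price for stored energy. We first show that the capacity constraint can be enforced afterwards, at a cost proportional to the deviation from the targets. We then use the fact that the optimal shadow price is monotone within each window. This price is never observed. However, if the controller falls well behind the targets while using a fixed price, then the shadow price must have been at least as high. The algorithm uses these comparisons to follow the shadow price while keeping the deviation small.

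\subsection{Problem Reduction and Relaxation}
\subsubsection{The per-slot cost}
\begin{lemma}\label{lem:cost}
The set $\Uc_t$ is a compact interval with $0\in\Uc_t\subseteq[-\Gamma,\Gamma]$. The function $c_t$ is the sum of the entry costs and a continuous convex function vanishing at $0$. It is lower semicontinuous, $|c_t|\le\Lambda\Gamma$, and
\begin{equation}\label{eq:lip}
c_t(u')\le c_t(u)+\Lambda|u'-u|
\end{equation}
whenever $u\in\Uc_t$ and $u'$ either lies between $0$ and $u$ or is an endpoint of $\Uc_t$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:cost}.\end{IEEEproof}

A \emph{response} to the price $\mu$ in slot $t$ is any minimizer of $c_t(u)-\mu u$ over $\Uc_t$. By \eqref{eq:lip}, the response is $\max\Uc_t$ if $\mu>\Lambda$, and $\min\Uc_t$ if $\mu<-\Lambda$.

\subsubsection{The capacity constraint}
From now on $u_t\in\Uc_t$ denotes a \emph{request}. The battery executes its truncation
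\begin{equation}\label{eq:trunc}
\tilde u_t=\min\{\max\{u_t,-B_t\},\,B-B_t\}.
\end{equation}
Since $\tilde u_t$ lies between $0$ and $u_t$, the executed levels always form a schedule.

\begin{lemma}\label{lem:trunc}
Divide the horizon into phases $[t_j,t_{j+1})$, each contained in a window. Let $(A_t)$ be any sequence in $[0,B]$ with $A_0=B_0$. Suppose that
\[
\Big|\sum_{\tau=t_j}^{t-1}u_\tau-(A_t-A_{t_j})\Big|\le r_j\qquad(t_j\le t\le t_{j+1}).
\]
Then $\sum_tc_t(\tilde u_t)\le\sum_tc_t(u_t)+3\Lambda\sum_jr_j$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:trunc}.\end{IEEEproof}

\subsubsection{Shadow prices}
Entry costs make \textbf{P} nonconvex. Let $\hat c_t$ be the convex envelope of $c_t$ on $\Uc_t$, and let $\hat J\le J^{\opt}$ be the optimum of \textbf{P} with $\hat c_t$ in place of $c_t$. A schedule $y^*$ and prices $\lambda_0,\ldots,\lambda_{n-1}\in[-\Lambda,\Lambda]$, with $\lambda_n=0$, form an \emph{optimal pair} if
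\begin{itemize}
\item[(i)] $v^*_t$ minimizes $\hat c_t(v)-\lambda_tv$ over $\Uc_t$ for every $t$;
\item[(ii)] for $1\le t\le n$, $\lambda_t>\lambda_{t-1}$ implies $y^*_t=B$, and $\lambda_t<\lambda_{t-1}$ implies $y^*_t=0$.
\end{itemize}
We call the $\lambda_t$ \emph{shadow prices}. Define the nonnegative quantities
\begin{align*}
g_t(v)&=c_t(v)-\lambda_tv-\min_{u\in\Uc_t}\{c_t(u)-\lambda_tu\},\\
s_t(x)&=(B-x)[\lambda_t-\lambda_{t-1}]^++x[\lambda_{t-1}-\lambda_t]^+ .
\end{align*}
Define $\hat g_t(v)$ like $g_t(v)$, with $\hat c_t(v)$ in place of $c_t(v)$. A function and its convex envelope have the same minimum, so $0\le\hat g_t\le g_t$. For the same reason, if $u$ is a response to $\mu$ and $v\in\Uc_t$, then
\begin{align}
c_t(u)-\hat c_t(v)&\le\mu(u-v),\label{eq:resp1}\\
\hat g_t(v)&\ge(\mu-\lambda_t)(v-u).\label{eq:resp2}
\end{align}
These inequalities hold for any number $\lambda_t$.

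\begin{lemma}\label{lem:dual}
An optimal pair exists. For every optimal pair, $y^*$ attains $\hat J$, and every schedule $y$ satisfies
\begin{equation}\label{eq:identity}
J(y)-\hat J=\sum_{t=0}^{n-1}\big[g_t(v_t)+s_{t+1}(y_{t+1})\big].
\end{equation}
In each window, $\lambda$ is monotone and $\TV(\lambda)\le2\Lambda$. Moreover, $J^{\opt}\le\hat J+12\Lambda\Gamma M$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:dual}.\end{IEEEproof}

\section{Real-Time Control Algorithm}\label{sec:alg}

\subsection{The Price Tracker}
The tracker has a step $h\ge8\Gamma$ and an integer $K\ge2$. It keeps a virtual queue $Z$, the shortfall of its requests from the targets. An integer index $k$ follows $Z/h$. The price is a base $a$ plus the premium
\[
\psi(k)=\sgn(k)\,\sigma K^{|k|},\qquad\sigma=\Lambda h/B,
\]
where $\psi(0)=0$. Whenever $k$ moves away from zero, the price that has just been used becomes the new base. This is Algorithm~\ref{alg:tracker}.

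\begin{algorithm}[t]
\caption{Price tracker with parameters $h$ and $K$}\label{alg:tracker}
Initialize $Z=0$, $k=0$, $a=0$. In slot $t$:
\begin{algorithmic}[1]
\State Request a response $u_t$ to the price $\mu_t=a+\psi(k)$.
\State $Z\gets Z+A_{t+1}-A_t-u_t$.
\If{$|Z-kh|\ge h$}
\State $k\gets k+\sgn(Z-kh)$.
\State If $|k|$ has increased, set $a\gets\mu_t$.
\EndIf
\end{algorithmic}
\end{algorithm}

The next result is stated in a general form, since we apply it in three ways. We write $Z_t,k_t,a_t$ for the values at the start of slot $t$.

\begin{proposition}\label{prop:tracker}
Run Algorithm~\ref{alg:tracker} on slots $t_0\le t<t_1$, where $t_1-t_0\le N$. Let the costs $c_t$ be any lower semicontinuous functions on compact intervals $\Uc_t\subseteq[-\Gamma,\Gamma]$, and let $|A_{t+1}-A_t|\le\Gamma$. Let $y$ be a path with increments $v_t\in\Uc_t$ and $|y_t-A_t|\le e$ for $t_0\le t\le t_1$. Let $\lambda_t\in[-\Lambda',\Lambda']$ be any numbers, and put $G=\sum_t\hat g_t(v_t)$. Assume that $h\ge4(e+2\Gamma)$, that $\sigma K^K>2\Lambda'$, and that
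\begin{equation}\label{eq:H}
v_t>u_t\Rightarrow\mu_t\le\Lambda',\qquad v_t<u_t\Rightarrow\mu_t\ge-\Lambda'.
\end{equation}
Then $|k_t|\le K$, the deviation $d_t\triangleq Z_t+y_t-A_t$ satisfies $|d_t|\le2Kh$, and
\begin{align}\label{eq:tracker}
&\sum_t\big[c_t(u_t)-\hat c_t(v_t)\big]\nonumber\\
&\qquad\le Kh\big(6\Lambda+6\Lambda'+4\TV(\lambda)\big)+14KG .
\end{align}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:tracker}.\end{IEEEproof}

\emph{Remark:} The value of $K$ balances two losses. The premium can exceed the last correction of the base by a factor $K$. It also takes $\log_K(\Lambda'/\sigma)$ steps to cover the price range, and each step adds $h$ to the shortfall. The two losses are equal when $K^K$ is about $\Lambda'/\sigma$. This is the origin of the function $\ell$.

\subsection{Targets of Unknown Accuracy}
To avoid choosing $h$ in advance, we double it whenever the observed regret is too large. For a window that starts at $t_0$, define the hindsight cost
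\begin{align*}
\Phi_t=\min_{y'}\Big\{&\sum_{\tau=t_0}^{t-1}\hat c_\tau(y'_{\tau+1}-y'_\tau)\\
&+\Lambda|y'_{t_0}-A_{t_0}|+\Lambda|y'_t-A_t|\Big\},
\end{align*}
where $y'_{t_0},\ldots,y'_t$ ranges over paths in $[0,B]$ with increments in $\Uc_\tau$. This is a convex program in past data. The observed regret is $\Rc_t=\sum_{\tau=t_0}^{t-1}c_\tau(u_\tau)-\Phi_t$. The complete controller is Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{Real-time control with energy targets}\label{alg:main}
At the start of each window, set $h=8\Gamma$ and begin a phase. Each phase restarts Algorithm~\ref{alg:tracker} with $K=\ell(2B/h)$. In slot $t$:
\begin{algorithmic}[1]
\State Obtain $u_t$ from Algorithm~\ref{alg:tracker} and execute $\tilde u_t$ in \eqref{eq:trunc}.
\State If now $|k|>K$, or if $\Rc$ has grown by more than $35K\Lambda h$ during the phase, double $h$ and begin a new phase.
\end{algorithmic}
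\end{algorithm}

\section{Performance Analysis}\label{sec:perf}
For a schedule $y$, define its distance from the targets and its suboptimality by
\begin{align*}
\delta(y)&=\frac1{MB}\sum_{w=0}^{M-1}\ \max_{wN\le t\le(w+1)N}|y_t-A_t|,\\
\varepsilon(y)&=\frac{J(y)-J^{\opt}}{n\Lambda\Gamma}.
\end{align*}

\begin{theorem}\label{thm:main}
For every system in Section~\ref{sec:model}, all inputs, all admissible targets and every schedule $y$, Algorithm~\ref{alg:main} satisfies
\[
\gap\le\kappa_1\Lambda\Gamma\,\vartheta\,\ell(1/\vartheta),\qquad\vartheta\triangleq\delta(y)+\varepsilon(y)+\frac1N .
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

The targets may come from any source, such as a day-ahead plan or the optimal schedule of an earlier day. They need not identify a particular optimal schedule, and a few badly predicted windows enter only through an average. The bound holds at every horizon $n=MN$, with no transient term.

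Our lower bounds use a \emph{trading system}. It has no load, renewable generation, entry cost or usage cost. Its limits satisfy $\eta_cR_{\max}=D_{\max}/\eta_d=\Gamma$ and $U_{\max}\ge D_{\max}$, and $P_{s,t}=\rho_pP_{b,t}$ for a fixed $\rho_p\in(0,1)$. It starts empty and runs for $M\ge3$ windows. We write $\rho=\rho_p\eta_c\eta_d\in(0,1)$.

We now also let the controller receive a price estimate $\hat\lambda_t$ at the start of slot $t$. The side information is \emph{$(\delta,\pi)$-accurate} if the targets are admissible and some optimal pair satisfies $|A_t-y_t^*|\le\delta B$ and $|\hat\lambda_t-\lambda_t|\le\pi\Lambda$ for all $t$. Thus $\pi=1$ allows $\hat\lambda_t\equiv0$, and $\delta=1$ allows $A_t\equiv B_0$.

\begin{theorem}\label{thm:minimax}
Let $1/N\le\delta\le1$ and $0\le\pi\le1$.
\begin{enumerate}
\item For every system in Section~\ref{sec:model}, a deterministic causal controller that knows $\delta$ and $\pi$ achieves
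\[
\gap\le\kappa_1\Lambda\Gamma\,\delta\,\ell(\pi/\delta)
\]
whenever its side information is $(\delta,\pi)$-accurate.
\item On a trading system, every causal controller has
\[
\Ex[\gap]\ge\kappa_0\rho^2(1-\rho)\Lambda\Gamma\,\delta\,\ell(\pi/\delta)
\]
for some fixed input with $(\delta,\pi)$-accurate side information. This holds even if the controller is randomized and receives all side information before slot $0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendices~\ref{app:upper} and~\ref{app:lower}.\end{IEEEproof}

With $\pi=1$, part 2 shows that Theorem~\ref{thm:main} is tight, including its factor $\ell$. With $\pi=0$ and $\delta=1$, it shows that exact shadow prices alone leave a constant gap. The reason is that a price does not determine how much to trade when the market offers that same price. Once targets are available, price information improves the worst-case order by at most the factor $\ell(1/\delta)$.

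We next return to the announcement of $\Delta_a$. Let $T$ divide $N$. By \emph{exact targets every $T$ slots} we mean that one optimal schedule is fixed, and its level change over each $T$-slot frame is announced at the start of that frame.

\begin{corollary}\label{cor:exact}
With exact targets every $T$ slots, Algorithm~\ref{alg:main} has $\gap\le\kappa_1\Lambda\Gamma(T/N)\ell(N/T)$. On a trading system with $T\ge3$, every causal controller has worst-case expected gap at least $\kappa_0\rho^2(1-\rho)\Lambda\Gamma(T/N)\ell(N/T)$. The lower bound persists if the total charge and total discharge of the schedule in each frame are also announced.
\end{corollary}
\begin{IEEEproof}
The interpolated targets are within $T\Gamma$ of the optimal schedule, so Theorem~\ref{thm:main} applies with $\vartheta\le2T/N$. Inequality \eqref{eq:concave} in Appendix~\ref{app:main} then gives the upper bound. The lower bound is proved in Appendix~\ref{app:lower}.
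\end{IEEEproof}

The standard way to use targets is to shift the queue of a quadratic Lyapunov function, as \cite{LiDong} does for its energy queue. With no usage queue, this gives the \emph{shifted-queue rule}, which executes the truncated response to
\begin{equation}\label{eq:linear}
\mu_t=\bar a-(B_t-A_t)/V .
\end{equation}
The constants $V>0$ and $\bar a$ may depend on the system and on $T$.

\begin{proposition}\label{prop:linear}
On a trading system with exact targets every $T\ge8$ slots, for every $V$ and $\bar a$ there is an input on which rule \eqref{eq:linear} has $\gap\ge\kappa_0\rho(1-\rho)\Lambda\Gamma\sqrt{T/N}$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:linear}.\end{IEEEproof}

Targets and prices are only two kinds of forecast. In a general \emph{forecast of rate $\beta$}, an encoder sees the entire input and sends one of at most $2^{\beta M}$ messages to a causal controller before slot $0$.

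\begin{theorem}\label{thm:bits}
Let $1\le\beta\le N/96$. For every system in Section~\ref{sec:model}, some forecast of rate $\beta$ and some controller achieve $\gap\le\kappa_1\Lambda\Gamma/\beta$ on all inputs. On a trading system, every forecast of rate $\beta$ and every controller, even with shared randomness, have $\Ex[\gap]\ge\kappa_0\rho(1-\rho)\Lambda\Gamma/\beta$ on some input.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:bits}.\end{IEEEproof}

Targets come close to this limit. Every $T$ slots, round $y_t-B_0$ for an optimal schedule toward zero to a multiple of $T\Gamma$, and interpolate. The resulting targets are admissible, have error at most $2T\Gamma$, and take one ternary digit per frame. By Theorems~\ref{thm:main} and~\ref{thm:bits}, on a trading system they are within a factor $O(\ell(\beta))$ of the best forecast of the same rate $\beta$.

Finally, consider the objective of \cite{LiDong}, in which $\sum_tC(|u_t|)$ is replaced by $nC(\frac1n\sum_t|u_t|)$. Here we use one tracker for charging and one for discharging.

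\begin{proposition}\label{prop:avg}
Let the usage cost be averaged in this way, and let $T$ divide $N$. Suppose that at the start of each $T$-slot frame the controller is told the total charge and total discharge, in that frame, of one fixed optimal schedule. Then a deterministic causal controller achieves $\gap\le\kappa_1\Lambda\Gamma(T/N)\ell(N/T)$ for this objective, on all inputs.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:avg}.\end{IEEEproof}

For $T\ge3$ this order is optimal by Corollary~\ref{cor:exact}, already when $C=0$.

\section{Conclusion}\label{sec:conclusion}
A coarse forecast of the battery level is enough for real-time control to approach the non-causal optimum on arbitrary inputs with bounded prices. For targets of accuracy $\delta\ge1/N$, the worst-case gap has order $\delta\,\ell(1/\delta)$. Neither shadow prices nor any other forecast of the same rate can improve this by more than the factor $\ell$, whereas the usual shifted queue can lose order $\sqrt\delta$. These are worst-case order results for one battery without self-discharge. The constants in our proofs are large, and we have not evaluated the algorithms on measured data.

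\appendices

\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}
The flow constraints give $\max\Uc_t=\eta_cR_{\max}$ and
\[
\min\Uc_t=-\min\{D_{\max},[W_t-S_t]^++U_{\max}\}/\eta_d,
\]
and all values in between are allowed. For a level change $u$, purchases minus sales are at least
\[
z(u)=W_t-S_t+[u]^+/\eta_c-\eta_d[-u]^+ .
\]
Since $0\le P_{s,t}\le P_{b,t}$, the energy bill is at least
\[
P_{b,t}[z(u)]^+-P_{s,t}\min\{[-z(u)]^+,U_{\max}\}.
\]
This value is attained by charging from the renewable surplus first, discharging to the load first, and selling as much of the remaining surplus as $U_{\max}$ permits. These flows satisfy $E_tF_{s,t}=0$.

The bill is a convex nondecreasing function of the convex function $z(u)$. Adding $C(|u|)$ gives a convex function with Lipschitz constant $P_b^{\max}/\eta_c+C'(\Gamma)$. The entry costs are lower semicontinuous, and $\Gamma_0\le\Gamma$ gives $|c_t|\le\Lambda\Gamma$. In \eqref{eq:lip}, the entry cost at $u'$ can exceed that at $u$ only if $u'$ is an endpoint and $uu'\le0$. Then $|u'-u|\ge\Gamma_0$, and the last term of $\Lambda$ covers the difference.

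\section{Proof of Lemma~\ref{lem:trunc}}\label{app:trunc}
A truncation in slot $t$ leaves $B_{t+1}\in\{0,B\}$. Moving between these levels takes at least $N$ slots. Hence all truncations in one phase occur at the same end.

In phase $j$, put $X_t=A_{t_j}+\sum_{\tau=t_j}^{t-1}u_\tau$ and $D_t=B_t-X_t$. Then $X_t\in[-r_j,B+r_j]$. Suppose that truncations occur at the top. Each lowers $D$ by the truncated amount, and after the last one $D\ge-r_j$. The total truncated amount in the phase is thus
\[
D_{t_j}-D_{t_{j+1}}\le|D_{t_j}|-|D_{t_{j+1}}|+2r_j .
\]
The same bound holds for truncations at the bottom, and if there are none. Resetting $X$ to $A_{t_{j+1}}$ for the next phase raises $|D|$ by at most $r_j$. Since $D_0=0$, summing gives $\sum_t|u_t-\tilde u_t|\le3\sum_jr_j$. Now apply \eqref{eq:lip}.

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
We repeatedly use the following consequence of summation by parts:
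\begin{align}\label{eq:sbp}
\Big|\sum_{t=t_0}^{t_1-1}f_t(d_{t+1}-d_t)\Big|\le{}&|f_{t_0}d_{t_0}|\nonumber\\
&+\big(\TV(f)+|f_{t_1-1}|\big)\max_t|d_t| .
\end{align}

\emph{Existence.} The envelope $\hat c_t$ equals $c_t$ at the endpoints of $\Uc_t$. By \eqref{eq:lip}, it lies above the line of slope $\Lambda$ through the right endpoint and the line of slope $-\Lambda$ through the left endpoint. Hence it is $\Lambda$-Lipschitz and extends to a finite convex function on $\mathbb R$. The relaxed problem thus minimizes a finite convex function over a nonempty polytope, and Lagrange multipliers exist. With the Lagrangian $\sum_t[\hat c_t(v_t)+\lambda_t(y_{t+1}-y_t-v_t)]$, the optimality conditions are (i) and (ii). Project each $\lambda_t$ onto $[-\Lambda,\Lambda]$. This preserves (ii), because projection is monotone. It preserves (i), because for $|\lambda_t|>\Lambda$ the minimizer is an endpoint that also minimizes at the projected price.

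\emph{The identity.} By (i),
\[
c_t(v_t)-\hat c_t(v_t^*)=g_t(v_t)+\lambda_t(v_t-v_t^*).
\]
Since $y_0=y_0^*$ and $\lambda_n=0$,
\[
\sum_{t=0}^{n-1}\lambda_t(v_t-v_t^*)=\sum_{t=1}^n(y_t-y_t^*)(\lambda_{t-1}-\lambda_t),
\]
which equals $\sum_{t=1}^ns_t(y_t)$ by (ii). The same computation with $\hat c_t$ and $\hat g_t$ shows that $y^*$ attains $\hat J$. This proves \eqref{eq:identity}.

\emph{Monotonicity.} By (ii), an increase and a decrease of $\lambda$ are at least $N$ slots apart. They cannot both occur inside one window.

\emph{The relaxation error.} The minimizers of $\hat c_t(v)-\lambda_tv$ form the convex hull of the responses to $\lambda_t$. In a window starting at $t_0$, let $d_t=\sum_{\tau=t_0}^{t-1}(v^*_\tau-u_\tau)$. Take $u_t$ to be the largest response to $\lambda_t$ if $d_t\ge0$, and the smallest otherwise. Then $|d_t|\le2\Gamma$ and $c_t(u_t)-\hat c_t(v^*_t)=\lambda_t(u_t-v^*_t)$. By \eqref{eq:sbp}, these terms sum to at most $6\Lambda\Gamma$ in a window. Lemma~\ref{lem:trunc}, with $A=y^*$ and $r_j=2\Gamma$, adds $6\Lambda\Gamma$ per window.

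\section{Proof of Proposition~\ref{prop:tracker}}\label{app:tracker}
We first bound the total movement of the base, and then charge the regret to that movement.

Note that $d_{t+1}-d_t=v_t-u_t$, and that $Z$ changes by at most $2\Gamma$ in a slot. Hence $|Z_t-k_th|<h$ always, and $|Z_t-k_th|\le2\Gamma$ at $t_0$ and just after a change of $k$. Therefore
\begin{equation}\label{eq:dev}
|d_t-k_th|\le\begin{cases}5h/4&\text{always},\\ h/4&\text{at $t_0$ and just after a change}.\end{cases}
\end{equation}
An \emph{epoch} is a maximal run of slots with the same $k$. The price is constant in an epoch. By \eqref{eq:dev}, in an epoch that ends with a change of $k$, the deviation $d$ moves by at least $h/2$ in the direction of that change. Since $|v_t-u_t|\le2\Gamma$, there are at most $4B/h$ changes. Call a change \emph{outward} if it increases $|k|$.

\emph{Step 1: Range.} Consider an epoch with index $k>0$ that ends with an outward change. It contains a slot with $v_t>u_t$, so its price $\mu=a+\psi(k)$ is at most $\Lambda'$ by \eqref{eq:H}. The new base thus lies in $[a,\Lambda']$. The case $k<0$ is symmetric, and a change from $k=0$ leaves the base fixed. By induction, $|a_t|\le\Lambda'$. An outward change from $k$ then requires $|\psi(k)|\le2\Lambda'<\sigma K^K$. So $|k_t|\le K$, and $|d_t|\le2Kh$ by \eqref{eq:dev}.

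\emph{Step 2: Movement of the base.} Number the epochs with $k\ne0$ that end with an outward change. In the $i$th, let $\alpha_i$ be the base, let $\psi_i=|\psi(k)|$, and let $G_i$ be the sum of $\hat g_t(v_t)$. The price in this epoch is the next base $\alpha_{i+1}$.

Suppose that $k>0$. The positive parts of $v_t-u_t$ in the epoch sum to at least $h/2$. By \eqref{eq:resp2} and $\hat g_t\ge0$, some slot of the epoch has a value $\theta_i=\lambda_t$ with
\[
[\alpha_{i+1}-\theta_i]^+\le2G_i/h .
\]
Using $|x|=2[x]^+-x$ and $\alpha_{i+1}=\alpha_i+\psi_i$, we get
\[
|\alpha_{i+1}-\theta_i|\le|\alpha_i-\theta_i|-\psi_i+4G_i/h .
\]
By symmetry, this also holds for $k<0$. Sum over $i$, using $\alpha_1=0$ and $\sum_i|\theta_{i+1}-\theta_i|\le\TV(\lambda)$. The total movement of the base satisfies
\begin{equation}\label{eq:V}
\Vc\triangleq\sum_i\psi_i\le\Lambda'+\TV(\lambda)+4G/h .
\end{equation}

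\emph{Step 3: Regret.} By \eqref{eq:resp1}, the left side of \eqref{eq:tracker} is at most
\[
-\sum_ta_t(d_{t+1}-d_t)-\sum_t\psi(k_t)(d_{t+1}-d_t).
\]
By \eqref{eq:sbp}, the first term is at most $2Kh(\Vc+\Lambda')$. Since $\psi(k_{t_0})=0$, the second equals
\[
\sum_{t=t_0+1}^{t_1}\big(\psi(k_t)-\psi(k_{t-1})\big)(d_t-d_{t_1}).
\]
Match each outward change $k\to k+1$, $k\ge0$, with the next change $k+1\to k$, if there is one. Let $t$ and $t'$ be their times, with $t'=t_1$ if there is no match. Their joint contribution is $(\psi(k+1)-\psi(k))(d_t-d_{t'})$. In both cases \eqref{eq:dev} gives $d_t\le(k+1)h+h/4$ and $d_{t'}\ge kh-h/4$, so $d_t-d_{t'}\le3h/2$. Negative indices are symmetric, and every inward change is matched.

Now $\psi(k+1)-\psi(k)$ is at most $K\psi(k)$ for $k\ge1$, and equals $K\sigma$ for $k=0$. Hence the second term is at most
\[
\frac{3h}2\Big(K\Vc+K\sigma\frac{4B}h\Big)=\frac32Kh\Vc+6K\Lambda h .
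\]
The total is at most $Kh(\frac72\Vc+2\Lambda'+6\Lambda)$, and \eqref{eq:V} gives \eqref{eq:tracker}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix an optimal pair. For window $w$, let $e_w$ be the maximum in the definition of $\delta(y)$. Let $\Ec_w$ be the part of the sum \eqref{eq:identity} that belongs to the window. By Lemma~\ref{lem:dual},
\begin{equation}\label{eq:Eavg}
\frac1{M\Lambda B}\sum_w\Ec_w\le\varepsilon(y)+\frac{12}N .
\end{equation}

\emph{Step 1: The observed regret.} Let the window start at $t_0$, and put $Y_t=\sum_{\tau=t_0}^{t-1}\hat c_\tau(v_\tau)$. We claim that
\begin{equation}\label{eq:sandwich}
Y_t-\Ec_w-2\Lambda e_w\le\Phi_t\le Y_t+2\Lambda e_w .
\end{equation}
For the upper bound take $y'=y$. For the lower bound take any $y'$, with increments $v'$, and put $\zeta=y'-y$. Then
\[
\hat c_\tau(v'_\tau)-\hat c_\tau(v_\tau)\ge-g_\tau(v_\tau)+\lambda_\tau(\zeta_{\tau+1}-\zeta_\tau).
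\]
Also $\zeta_\tau(\lambda_\tau-\lambda_{\tau-1})\le s_\tau(y_\tau)$, since $y'_\tau\in[0,B]$. Summation by parts gives
\[
\sum_\tau\hat c_\tau(v'_\tau)\ge Y_t-\Ec_w-\Lambda|\zeta_{t_0}|-\Lambda|\zeta_t| .
\]
As $|\zeta_\tau|\le|y'_\tau-A_\tau|+e_w$, this proves \eqref{eq:sandwich}.

Dropping the last step of a minimizing path shows that $\Phi_t\le\Phi_{t+1}+3\Lambda\Gamma$. So $\Rc$ grows by at most $4\Lambda\Gamma$ in a slot, and by at most $36K\Lambda h$ in any phase. In any phase we also have $|k|\le K+1$, and hence $|Z|\le(K+2)h\le2Kh$.

\emph{Step 2: Doubling stops.} Consider a phase with $h\ge4(e_w+2\Gamma)$ and $\Lambda h\ge\Ec_w$. Apply Proposition~\ref{prop:tracker} to any initial part of it, with $\Lambda'=\Lambda$. Condition \eqref{eq:H} holds because responses to prices outside $[-\Lambda,\Lambda]$ are endpoints. The choice of $K$ gives $\sigma K^K>2\Lambda$. Thus $|k|\le K$, and by \eqref{eq:tracker} and \eqref{eq:sandwich} the growth of $\Rc$ is at most
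\[
20K\Lambda h+14K\Ec_w+\Ec_w+4\Lambda e_w\le35K\Lambda h .
\]
The phase therefore lasts until the window ends. The last step $h_w$ used in the window satisfies
\begin{equation}\label{eq:hw}
h_w\le8e_w+16\Gamma+2\Ec_w/\Lambda .
\end{equation}

\emph{Step 3: Summation.} From \eqref{eq:ell}, $\ell(2x)\le\ell(x)+1$. With $K_w=\ell(2B/h_w)$, the sum of $Kh$ over the phases of the window is at most $\sum_{i\ge0}2^{-i}h_w(K_w+i)\le3K_wh_w$. Since $\Rc_{t_0}=0$, Step 1 shows that the requests of the window cost at most $Y_{t_0+N}+2\Lambda e_w+108\Lambda K_wh_w$. Lemma~\ref{lem:trunc} adds at most $18\Lambda K_wh_w$ per window. As $\hat c_t\le c_t$, the total cost is at most
\[
J(y)+2\Lambda\sum_we_w+126\Lambda\sum_wK_wh_w .
\]

For all $x,\vartheta>0$ we have
\begin{equation}\label{eq:concave}
x\,\ell(2/x)\le(x+3\vartheta)\,\ell(1/\vartheta).
\end{equation}
This is clear if $x\ge2\vartheta$. If $2^{1-i}\vartheta\le x<2^{2-i}\vartheta$ with $i\ge1$, the left side is at most $2^{2-i}\vartheta(\ell(1/\vartheta)+i)\le3\vartheta\ell(1/\vartheta)$.

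By \eqref{eq:Eavg} and \eqref{eq:hw}, the average of $h_w/B$ is at most $40\vartheta$. So \eqref{eq:concave} gives $\sum_wK_wh_w\le43MB\vartheta\ell(1/\vartheta)$. Since $MB=n\Gamma$, the theorem follows.

\section{Proof of Theorem~\ref{thm:minimax}, Part 1}\label{app:upper}
In a window starting at $t_0$, smooth the price estimates as follows. Put $b_{t_0-1}=0$, and let $b_t$ be the projection of $b_{t-1}$ onto $[\hat\lambda_t-\pi\Lambda,\hat\lambda_t+\pi\Lambda]$. This interval contains $\lambda_t$, so $b_t$ lies between $b_{t-1}$ and $\lambda_t$. Hence $|b_t|\le\Lambda$, $|\lambda_t-b_t|\le2\pi\Lambda$, and
\[
|b_t-b_{t-1}|=|\lambda_t-b_{t-1}|-|\lambda_t-b_t| .
\]
Summing gives $|b_{t_0}|+\TV(b)\le|\lambda_{t_0}|+\TV(\lambda)\le3\Lambda$.

Restart Algorithm~\ref{alg:tracker} in each window on the costs $c_t(u)-b_tu$, with $h=12\delta B$ and $K=\ell(\pi/\delta)$. Execute the truncated requests. Apply Proposition~\ref{prop:tracker} with the path $y^*$, the prices $\lambda_t-b_t$ and $\Lambda'=2\pi\Lambda$. Here $G=0$, so \eqref{eq:resp2} implies \eqref{eq:H}. Also $h\ge4(\delta B+2\Gamma)$, $\sigma K^K>12\pi\Lambda\ge2\Lambda'$ and $\TV(\lambda-b)\le5\Lambda$. The bound \eqref{eq:tracker} is then at most $38K\Lambda h$.

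Returning to the costs $c_t$ adds $\sum_tb_t(u_t-v_t^*)\le8K\Lambda h$, by \eqref{eq:sbp}. Lemma~\ref{lem:trunc} adds at most $6K\Lambda h$ per window. The total cost is at most $\hat J+52MK\Lambda h$, which gives the claim.

\section{Proof of Theorem~\ref{thm:minimax}, Part 2, and of the Lower Bound in Corollary~\ref{cor:exact}}\label{app:lower}
We construct finitely supported random inputs whose side information is deterministic. A bound on the expected gap then holds for some fixed input.

\subsection{A Family of Inputs}
On a trading system, put $p_t=P_{b,t}/\eta_c\in[0,\Lambda]$. Then $\Uc_t=[-\Gamma,\Gamma]$ and
\[
c_t(u)=p_t[u]^+-\rho p_t[-u]^+ .
\]
This cost is convex, so $\hat J=J^{\opt}$. All our shadow prices before slot $n$ lie in $[\rho^2\Lambda,\rho\Lambda]$, an interval of length $\omega\Lambda$ with $\omega\triangleq\rho(1-\rho)$. For $\lambda$ in this interval, a response to $\lambda$ is $\Gamma$ if $p_t=0$, and $-\Gamma$ if $p_t=\Lambda$. If $p_t$ also lies in the interval, a response is $\Gamma$ when $\lambda\ge p_t$, and $0$ when $\lambda\le p_t$. In that case,
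\begin{equation}\label{eq:query}
g_t(u)\ge\Gamma[\lambda_t-p_t]^+-(\lambda_t-p_t)[u]^+ .
\end{equation}
We call $\rho\Lambda$ the \emph{neutral} price, since idling is always a response there.

Fix integers $q\ge1$ and $T$ with $3q\le T\le N$, and let $L=\lfloor N/T\rfloor$. A \emph{cycle} has three windows.
\begin{itemize}
\item In the first, $p_t=0$ and $\lambda_t=\rho^2\Lambda$, and $y^*$ fills the battery.
\item The second begins with $L$ frames of $T$ slots. Any remaining slots are neutral, with $\lambda_t=\rho\Lambda$.
\item In the third, $p_t=\Lambda$ and $\lambda_t=\rho\Lambda$, and $y^*$ empties the battery.
\end{itemize}
Frame $j$ has a constant shadow price $\lambda^{(j)}$, nondecreasing in $j$. It starts with $q$ slots at price $\Lambda$, in which $y^*$ sells. Next come $q$ \emph{query} slots at a price $p^{(j)}\in[\rho^2\Lambda,\rho\Lambda]$. There $y^*$ either buys at full rate, which requires $\lambda^{(j)}\ge p^{(j)}$, or idles, which requires $\lambda^{(j)}\le p^{(j)}$. If it idled, $q$ slots at price $0$ follow, in which it refills. All other slots of the frame are neutral.

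The input consists of $\lfloor M/3\rfloor\ge M/5$ independent cycles, followed by neutral slots with $\lambda_t=\rho^2\Lambda$. The shadow price rises only when $y^*$ is full, and falls only when it is empty. So $(y^*,\lambda)$ is an optimal pair.

Take $A_t=B$ in the second window of each cycle, and $A_t=y^*_t$ elsewhere. These targets are deterministic and admissible, with error $q\Gamma$. If $T$ divides $N$, they are exact every $T$ slots, and the charge and discharge of $y^*$ in every frame are deterministic too.

By \eqref{eq:identity}, the excess cost of a controller is a sum of nonnegative terms $g_t$ and $s_t$, evaluated at its own actions and levels. We call these terms its \emph{loss}.

\subsection{Exact Prices}
Let $\Delta=\omega\Lambda/L$ and $\lambda^{(j)}=p^{(j)}=\rho^2\Lambda+(j-1)\Delta$. The shadow prices are deterministic and can be announced exactly. A fair coin decides whether $y^*$ buys in query $j$. The controller's level $x$ at the end of the query is independent of this coin.

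If $y^*$ bought, the rest of the frame is neutral. Each unit charged there loses at least $\Delta$. Each unit still missing at the end of the frame loses $\Delta$ through $s_t$. The loss is at least $\Delta(B-x)$.

If $y^*$ idled, then $g_t(u)=\lambda^{(j)}(\Gamma-u)$ in the $q$ slots at price $0$. The loss is at least $\rho^2\Lambda[q\Gamma-(B-x)]^+$.

Since $\rho^2\Lambda\ge\rho\Delta$, the expected loss of a frame is at least $\rho\Delta q\Gamma/2$. Hence
\begin{equation}\label{eq:lossA}
\text{expected loss per cycle}\ \ge\ \rho\omega\Lambda q\Gamma/2 .
\end{equation}

\subsection{Hidden Price Increases}
Let $r\ge1$ and $m\ge2$ be integers with $m^{m-1}\le\lfloor L/r\rfloor$. Split $[\rho^2\Lambda,\rho\Lambda]$ into $r$ intervals of length $\Delta=\omega\Lambda/r$. Assign to them, in increasing order, consecutive blocks of $\lfloor L/r\rfloor$ frames. During a block the shadow price will stay in its interval. We announce the lower end of the interval as $\hat\lambda_t$, with error at most $\Lambda/r$. Frames after the last block have neutral queries and $\lambda_t=\rho\Lambda$. Outside the blocks, $\hat\lambda_t=\lambda_t$.

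For $0\le i\le m-1$ put $x_i=(\Delta/3)\,m^{i-(m-1)}$. Let $I\in\{0,\ldots,m-1\}$ satisfy $\Pr(I\ge i)=m^{-i}$, and let $X=x_I$. Then
\[
\bar x_i\triangleq\Ex[X\mid I\ge i]=x_i\big(1+(m-1-i)(1-1/m)\big).
\]
So $x_i<\bar x_i<x_{i+1}$ for $i\le m-2$, and $\Ex X\le mx_0$.

A block starts with $m^{m-2}$ \emph{episodes} of $m-1$ frames each. Let $\lambda^-$ be the shadow price before an episode; for the first episode it is the lower end of the interval. The episode is \emph{active} if $\lambda^-$ is within $2\Delta/3$ of the lower end. An active episode draws an independent copy of $I$ and has shadow price $\lambda^-+X$, which stays in the interval. In its frames $i=0,\ldots,m-2$, the query price is $\lambda^-+\bar x_i$ if $I\ge i$, and neutral otherwise. In all other frames of the block, the shadow price is unchanged and the query is neutral. Splitting a distribution repeatedly at its conditional mean is the device of Dubins \cite{Dubins}.

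The expected total increase in a block is at most $m^{m-2}\cdot mx_0=\Delta/3$. By Markov's inequality, each episode is active with probability at least $1/2$.

The prices after query $i$ reveal only whether $I=i$ or $I>i$. Condition on the earlier episodes, on the controller's random seed and on $\{I\ge i\}$. The controller's actions in query $i$ are then fixed, and $X-\bar x_i$ has mean zero. So the last term of \eqref{eq:query} has mean zero, and $[X-\bar x_i]^+$ has the same mean as $[\bar x_i-X]^+$. In an active episode, the expected loss of query $i$ is therefore at least
\[
q\Gamma\Pr(I=i)(\bar x_i-x_i)=q\Gamma x_0(1-1/m)^2(m-1-i).
\]
The sum over $i$ is $q\Gamma x_0(1-1/m)^3m^2/2\ge q\Gamma x_0m^2/16$. Multiplying by $m^{m-2}/2$ and by $r$ gives
\begin{equation}\label{eq:lossB}
\text{expected loss per cycle}\ \ge\ m\,\omega\Lambda q\Gamma/96 .
\end{equation}

\subsection{Choice of Parameters}
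The gap is at least the loss per cycle divided by $5N$.

For Theorem~\ref{thm:minimax}, take $q=\lfloor N\min\{\delta,1/3\}\rfloor$ and $T=3q$. Then $\delta N/6\le q\le\delta N$. If $\pi<12\delta$, then $\ell(\pi/\delta)\le3$ and \eqref{eq:lossA} suffices. Otherwise take $r=\lceil1/\pi\rceil\le2/\pi$, so that $\lfloor L/r\rfloor\ge\lfloor\pi/(6\delta)\rfloor\ge2$. Let $m\ge2$ be the largest integer with $m^{m-1}\le\lfloor L/r\rfloor$. Then $(m+1)^m>\pi/(6\delta)$, so $\ell(\pi/\delta)\le m+2\le2m$. Now \eqref{eq:lossB} gives the claim.

For Corollary~\ref{cor:exact}, take $q=\lfloor T/3\rfloor\ge T/5$ and $r=1$. If $T=N$, use \eqref{eq:lossA}. Otherwise let $m\ge2$ be the largest integer with $m^{m-1}\le N/T$. Then $\ell(N/T)\le m+1$, and \eqref{eq:lossB} gives the claim.

\section{Proof of Proposition~\ref{prop:linear}}\label{app:linear}
We use the notation of Appendix~\ref{app:lower}.

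\emph{Case 1: $V\omega\Lambda/4<\Gamma\sqrt{NT}$.} Let $q=\lfloor T/2\rfloor\ge4$ and $\Delta=\min\{\omega\Lambda,q\Gamma/(4V)\}$. Every frame has $q$ slots at price $\rho^2\Lambda$, then $q$ slots at price $\rho\Lambda+\Delta/\rho$, and one neutral slot if $T$ is odd. The schedule that buys at full rate and then sells at full rate is optimal, with $\lambda_t=\rho^2\Lambda+\Delta/2$. Its exact targets are $A_t\equiv0$.

Let $z_1$ be the rule's net charge in the first $q$ slots, and $z_2$ its net discharge in the next $q$ slots. Its loss in the frame is at least $(\Delta/2)(2q\Gamma-z_1-z_2)$. Put $\theta=V(\bar a-\rho^2\Lambda)$. In the first part the rule charges only from levels at most $\theta$. In the second part it discharges only from levels at least $\theta-V\Delta$. So either $z_1\le0$ or $z_2\le V\Delta+2\Gamma\le3q\Gamma/4$. In both cases $z_1+z_2\le7q\Gamma/4$, and the frame loses at least $\Delta q\Gamma/8$. Since $q\ge T/3$ and $\Delta\ge\omega\Lambda\sqrt{T/N}/48$, the claim follows.

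\emph{Case 2: $V\omega\Lambda/4\ge\Gamma\sqrt{NT}$.} Use cycles of three windows, each with a constant price. The exact targets then coincide with the optimal schedule. Pad the horizon as in Appendix~\ref{app:lower}.

Suppose first that $\bar a\le\rho\Lambda-\omega\Lambda/2$. Put $\bar\lambda=\rho\Lambda-\omega\Lambda/4$, and use the prices $0,\bar\lambda/\rho,\Lambda$. It is optimal to fill, hold and empty, with shadow prices $\bar\lambda,\bar\lambda,\rho\Lambda$. In the second window the rule requests $-\Gamma$ whenever $B-B_t<\Gamma\sqrt{NT}$. As $\Gamma\sqrt{NT}\le B$, it ends this window with $B-B_t\ge\Gamma(\sqrt{NT}-1)$.

Otherwise put $\bar\lambda=\rho^2\Lambda+\omega\Lambda/4$, and use the prices $0,\Lambda,\bar\lambda$. It is optimal to fill, empty and stay empty, with shadow prices $\rho^2\Lambda,\bar\lambda,\bar\lambda$. In the third window the rule requests $\Gamma$ whenever $B_t<\Gamma\sqrt{NT}$. It ends this window with $B_t\ge\Gamma(\sqrt{NT}-1)$.

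In either case the term $s_t$ at that time is at least $(\omega\Lambda/4)\Gamma(\sqrt{NT}-1)$. Dividing by $5N$ completes the proof.

\section{Proof of Theorem~\ref{thm:bits}}\label{app:bits}
\emph{Upper bound.} For $\beta<5$, idling has $\gap\le\Lambda\Gamma$. Otherwise let $L=\lfloor\beta/5\rfloor$, and split each window into $L$ nonempty frames of at most $q=\lceil N/L\rceil$ slots. The encoder fixes an optimal pair. It samples $\lambda$ at the first slot of each frame and at the last slot of the window. It rounds the samples to the grid of spacing $2\Lambda/L$ in $[-\Lambda,\Lambda]$. The result is a monotone sequence of $L+1$ values from $L+1$ grid points, so it takes at most $2L+2$ bits.

For each frame, take the interval spanned by its two rounded samples and enlarge it by $2\Lambda/L$ on each side. Every $\lambda_t$ of the frame lies strictly inside this interval. The lengths of the intervals in a window sum to at most $\TV(\lambda)+6\Lambda\le8\Lambda$. By \eqref{eq:resp2}, responses to the upper end are at least $v_t^*$, and responses to the lower end are at most $v^*_t$.

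Let $d_t$ be the sum of $v^*_\tau-u_\tau$ since the start of the window. The encoder simulates the controller and sends one more bit per frame. It selects the upper end as the price if $d\ge0$ at the start of the frame, and the lower end otherwise. Then $|d_t|\le2q\Gamma$, and a window takes $3L+2\le\beta$ bits. By \eqref{eq:resp1} and \eqref{eq:sbp}, the excess cost of the requests in a window is at most
\[
\sum_t(\mu_t-\lambda_t)(u_t-v_t^*)+\sum_t\lambda_t(u_t-v_t^*)\le22\Lambda q\Gamma .
\]
Lemma~\ref{lem:trunc} with $A=y^*$ adds $6\Lambda q\Gamma$ per window. Since $q\le2N/L\le20N/\beta$, the bound follows.

\emph{Lower bound.} Use the family of Appendix~\ref{app:lower} with $q=\lfloor N/(96\beta)\rfloor$ and $T=3q$, so that $L\ge\lfloor32\beta\rfloor\ge31\beta$. Put $\Delta=\omega\Lambda/L$,
\[
p^{(j)}=\rho^2\Lambda+(j-\tfrac12)\Delta,\qquad\lambda^{(j)}=p^{(j)}+\xi_j\Delta/2,
\]
with independent uniform signs $\xi_j$. Let $f_j\in[0,1]$ be the energy charged by the controller in query $j$, divided by $q\Gamma$. By \eqref{eq:query}, the expected loss of the query is at least $(q\Gamma\Delta/2)(\frac12-\Ex[\xi_jf_j])$.

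Now number the frames of all cycles consecutively. The variable $f_j$ is a function of the message, the random seed and the earlier signs. Let $\chi_j$ be the probability that $\xi_j=1$ given these. Let $I_j$ be the mutual information, in nats, between $\xi_j$ and the message, given the seed and the earlier signs. Since $\Ex\chi_j=1/2$, Pinsker's inequality gives
\[
\Ex[\xi_jf_j]\le\Ex[2\chi_j-1]^+=\Ex|\chi_j-\tfrac12|\le\sqrt{I_j/2}.
\]
By the chain rule, $\sum_jI_j\le\beta M\ln2$. There are at least $LM/5$ frames, so the average of $I_j$ is at most $5\ln2/31<1/8$. By concavity, the average of $\Ex[\xi_jf_j]$ is at most $1/4$. The mean loss per cycle is thus at least $q\Gamma\omega\Lambda/8$. Divide by $5N$ and use $q\ge N/(192\beta)$.

\section{Proof of Proposition~\ref{prop:avg}}\label{app:avg}
In this appendix $c_t$ excludes the usage cost, while $\Lambda$ is unchanged. Let $y$ be the announced optimal schedule and $J^{\rm avg}$ its cost. For $\nu\in[0,C'(\Gamma)]$, the costs $c_t(u)+\nu|u|$ satisfy Lemma~\ref{lem:cost}. Let $\hat J(\nu)$ be their relaxed optimum.

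\emph{Step 1: $y$ is nearly optimal for a linear usage cost.} Allow a finitely supported distribution on $\Uc_t$ in each slot. Replace $u$, $|u|$ and $c_t(u)$ by their means in the objective and in the capacity constraints. Let $J^{\rm mix}$ be the resulting infimum. Put $C^*(\nu)=\max_{0\le x\le\Gamma}\{\nu x-C(x)\}$, so that $C(x)=\max_\nu\{\nu x-C^*(\nu)\}$ on $[0,\Gamma]$. The attainable pairs of mean cost and mean usage form a convex set, and $\nu$ ranges over a compact interval. The minimax theorem gives a $\nu$ with
\[
J^{\rm mix}=\hat J(\nu)-nC^*(\nu).
\]

We round the distributions by the argument of B\'ar\'any and Grinberg \cite{Barany}. Process the slots in order. At each step, consider all distributions on the current supports of the processed slots that preserve the three sums of means over those slots. Move to a vertex of this polytope. At a vertex, all but at most three of these slots have a point mass, and point masses never change later. At the end, choose any support point in the remaining slots.

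Every partial sum of the level changes has then moved by at most $6\Gamma$. The total cost, including usage, has risen by at most $9\Lambda\Gamma$. Apply Lemma~\ref{lem:trunc} to the windows, with the mean levels as $A$ and $r_j=12\Gamma$. Truncation does not increase usage, so $J^{\rm avg}\le J^{\rm mix}+45\Lambda\Gamma M$. Also
\[
\sum_t\big[c_t(v_t)+\nu|v_t|\big]-nC^*(\nu)\le J^{\rm avg}.
\]
Take an optimal pair for the costs $c_t(u)+\nu|u|$, with prices $\lambda_t$ and functions $g_t$. Then \eqref{eq:identity} gives $\sum_tg_t(v_t)\le45\Lambda\Gamma M$.

\emph{Step 2: Two trackers.} Run Algorithm~\ref{alg:tracker} on $c_t$ restricted to $u\ge0$, with the interpolated cumulative charge as its target. Run a second copy on $c_t$ restricted to $u\le0$, with minus the interpolated cumulative discharge as its target. Restart both in every window, with $h=12T\Gamma$ and $K=\ell(N/T)$. Call their outputs $u_t^+\ge0\ge u_t^-$. The controller requests $u_t=u_t^++u_t^-$. It does not need to know $\nu$.

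Apply Proposition~\ref{prop:tracker} with $e=T\Gamma$ and $\Lambda'=2\Lambda$. For the first copy use $v_t^+=\max\{v_t,0\}$ and the prices $\lambda_t-\nu$. For the second use $v_t^-=\min\{v_t,0\}$ and $\lambda_t+\nu$. Condition \eqref{eq:H} follows from \eqref{eq:lip}, and $\sigma K^K>12\Lambda$.

We check that each copy has $G\le\sum_tg_t(v_t)$, summed over the window. The function $f(u)=c_t(u)+\nu|u|-\lambda_tu$ lies above a convex function that vanishes at $0$. So it cannot take negative values on both sides of $0$. The term of the first copy is at most $f(v_t^+)-\min_{u\ge0}f(u)$. If $v_t\ge0$, this is at most $g_t(v_t)$. If $v_t<0$ and the term is positive, then $f(v_t)\ge0$, and again it is at most $g_t(v_t)$. The second copy is symmetric. Since $c_t(v_t)=c_t(v_t^+)+c_t(v_t^-)$, we obtain
\[
\sum_t\big[c_t(u_t^+)+c_t(u_t^-)\big]\le\sum_tc_t(v_t)+O(MK\Lambda h).
\]

\emph{Step 3: Netting and truncation.} A convex function $\varphi$ with $\varphi(0)=0$ satisfies $\varphi(u^++u^-)\le\varphi(u^+)+\varphi(u^-)$ when $u^+\ge0\ge u^-$. The entry costs satisfy the same inequality. So $c_t(u_t)\le c_t(u_t^+)+c_t(u_t^-)$, and clearly $|u_t|\le u_t^+-u_t^-$.

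Within a window, the partial sums of $u_t^\pm-v_t^\pm$ are at most $4Kh$ in absolute value, by Proposition~\ref{prop:tracker}. The usage therefore exceeds that of $y$ by at most $8MKh$, which costs at most $8MK\Lambda h$. Lemma~\ref{lem:trunc}, with $A=y$ and $r_j=8Kh$, adds $24MK\Lambda h$. The total excess is $O(MK\Lambda h)=O(n\Lambda\Gamma(T/N)\ell(N/T))$, with absolute constants.

\end{document}
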